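# INVERSE LINEAR BANDITS VIA PAIRS OF RUNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The actions of a learning agent reveal the rewards it pursues. The paper *Inverse Linear Bandits via Linear Programs* shows that one linear program recovers these rewards from a single run of LinUCB or Phased Elimination, with error optimal up to polynomial factors in the dimension $d$ and in $\log T$, where $T$ is the horizon. Its hardest step compares the empirical feature covariance matrix with its expectation. We give a short proof of the result by comparing two runs of the demonstrator directly. For LinUCB, one inequality replaces a chain of ten lemmas, and the comparison factor drops from $O(d^5\log^5T\log(1/\delta))$ to $O(d\log T)$, where $\delta$ is the confidence parameter. For Phased Elimination it drops from $O(d^2)$ to $O(d)$. We also correct one term. The stated dependence on the uncertainty in the optimal reward holds throughout the regime of the lower bound, but is false in general.

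## 1 INTRODUCTION

Reward functions are hard to specify, and inverse reinforcement learning (IRL) tries to infer them from behavior (Ng & Russell, 2000). Optimal behavior is consistent with many rewards. A demonstrator that is still learning is more informative, since the time at which it abandons an action reflects how poor that action is. Guo et al. (2022) built estimators on this observation for multi-armed bandits, and Guha et al. (2024) did so for linear bandits under geometric assumptions.

*Inverse Linear Bandits via Linear Programs* (Anonymous, n.d.; henceforth ILB) removes those assumptions. Its main result is that a single linear program is nearly optimal for both LinUCB and Phased Elimination. ILB's Theorem 7 bounds the error in terms of the empirical covariance matrix $\hat V$. Its Theorems 3 and 6 replace $\hat V$ by the expectation $\overline V$, which governs the lower bound in its Theorem 1.

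Most of the work goes into that replacement. For LinUCB, ILB (i) constructs a noiseless elimination algorithm from sparse approximate optimal designs, (ii) groups the rounds by dyadic suboptimality gaps, and (iii) bounds $\hat V$ above and below by the covariance matrix of the auxiliary algorithm.

In this paper we dispense with all three steps. Take two runs $(a_t)$ and $(a'_t)$ of LinUCB with accurate estimates, and let $\sigma_t,\sigma'_t$ be the confidence widths of their chosen actions. In round $t$, the first run could have played $a'_t$ but preferred $a_t$. Written out, this says that

$$\|a'_t\|_{\hat V^{-1}}=O(\sigma_t+\sigma'_t).$$

Squaring, summing over $t$ and averaging over the second run gives $\overline V\preceq O(d\log T)\,\hat V$.

**Our Contributions.**

- We prove ILB's main result (Theorem 5 below) without an auxiliary algorithm. The only outside inputs are the self-normalized inequality, the elliptical potential lemma and, for Phased Elimination, the Kiefer–Wolfowitz theorem. These are the usual tools for the demonstrators' regret bounds.
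- The shorter proof gives better factors for both demonstrators.
- When the optimal reward is known to within $\kappa$, ILB states an additive error of $\sqrt d\,\kappa$. **We do not prove this for all $\kappa$, because it is false** (Proposition 2). We prove a corrected bound for every $\kappa$. It implies the stated bound throughout the regime $\kappa=O(d\log T/\sqrt T)$, $\delta\le1/T$ of ILB's lower bound.

## 2 RELATED WORK

**Stochastic Linear Bandits.** For the two demonstrators, see Dani et al. (2008), Abbasi-Yadkori et al. (2011) and Lattimore & Szepesvári (2020). Lattimore & Szepesvári (2017) show that low regret asymptotically forces an action's width to be small relative to its gap. Banerjee et al. (2023) and Ben Yahmed et al. (2026) bound the least eigenvalue of the covariance matrix on curved action sets. Limiting allocations are known for UCB (Kalvit & Zeevi, 2021; Khamaru & Zhang, 2024), and for LinUCB on the unit ball (Fan et al., 2025) or with small gaps (Liu et al., 2026). The comparison needed here concerns arbitrary action sets at a finite horizon, and ILB's is the only earlier proof of it that we know.

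**IRL.** Petriconi et al. (2026) study a related problem, recovering a randomized demonstrator's beliefs instead of the true rewards. Our closest predecessor is ILB. We take from it the estimator, the lower bound and its proof, and the argument by feasibility and Cauchy–Schwarz. ILB also uses slack in the confidence radius to force exploration, matrix domination by optimal designs, and the trivial bound on the failure event. What we add is the direct comparison of two runs and the corrected dependence on $\kappa$. No result of ILB is assumed.

## 3 PROBLEM FORMULATION

**Stochastic Linear Bandits.** The action set $\mathcal A$ is a compact subset of the unit ball of $\mathbb R^d$. In each of $T\ge3$ rounds, the demonstrator plays $a_t\in\mathcal A$ and receives $x_t=\langle a_t,\theta^*\rangle+\eta_t$, with $\eta_t$ conditionally 1-sub-Gaussian. We normalize so that $\|\theta^*\|_2\le\sqrt d$ and $|\langle a,\theta^*\rangle|\le1$ on $\mathcal A$. (ILB prints the latter bound one-sidedly, but its first-phase constraints need a lower bound too.) Write

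$$\mu^*=\max_{a\in\mathcal A}\langle a,\theta^*\rangle,\qquad \Delta(a)=\mu^*-\langle a,\theta^*\rangle,\qquad \|x\|_M^2=x^\top Mx,$$

$$V_t=I+\sum_{s\le t}a_sa_s^\top,\qquad \sigma_t=\|a_t\|_{V_{t-1}^{-1}},\qquad \hat V=V_T,\qquad \overline V=\mathbb E\hat V.$$

The *ridge estimate* from a set of rounds is $M^{-1}\sum x_ta_t$, where $M=I+\sum a_ta_t^\top$ and both sums range over that set. Each demonstrator has a parameter $\delta\in(0,1)$. In $O(\cdot)$ statements we take $\delta\le1/2$.

**Demonstrator I: Phased Elimination.** Set $\mathcal A_1=\mathcal A$ and

$$r_\ell(\gamma)=\sqrt{8d\log6+8\log\big(\ell(\ell+1)/\gamma\big)},\qquad n_\ell=4^\ell d\,r_\ell(\delta)^2.$$

Phase $\ell$ takes a G-optimal design $\pi_\ell$ on $\mathcal A_\ell$ (Fact 3, Appendix A) and plays each $a$ exactly $\lceil n_\ell\pi_\ell(a)\rceil$ times. The design and the order of play are determined by $\ell$ and $\mathcal A_\ell$. Let $G_\ell$ be the sum of $a_ta_t^\top$ over the phase, $M_\ell=I+G_\ell$, and $\tilde\theta_\ell$ the ridge estimate from the phase. Then

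$$\mathcal A_{\ell+1}=\Big\{a\in\mathcal A_\ell:\max_{b\in\mathcal A_\ell}\langle b-a,\tilde\theta_\ell\rangle\le2\cdot2^{-\ell}\Big\}.$$

Play stops at round $T$, possibly within a phase. At most $L$ phases begin, where $L$ is the least integer with $n_1+\dots+n_L\ge T$.

**Demonstrator II: LinUCB.** Set

$$r_t(\gamma)=\sqrt d+\sqrt{2\log(1/\gamma)+d\log(1+t/d)}.$$

Let $\tilde\theta_t$ be the ridge estimate from the rounds before $t$, and $M_t=V_{t-1}$. The action $a_t$ maximizes the index $\langle a,\tilde\theta_t\rangle+r_t(\delta)\|a\|_{V_{t-1}^{-1}}$ over $\mathcal A$.

**Good Runs.** Let $N=L$ for Phased Elimination and $N=T$ for LinUCB. The largest radius is $r=r_N(\delta)\ge\sqrt d$. Let $\mathcal E(\gamma)$ be the event that every estimate computed satisfies $\|\tilde\theta_i-\theta^*\|_{M_i}\le r_i(\gamma)$. It has probability at least $1-\gamma$ (Lemma 1, Appendix A). A run is *good* if it lies in $\mathcal E(1/T)$.

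The demonstrator has *margin* $\nu\in(0,1)$ if $r_N(1/T)\le(1-\nu)r$. This is exactly the hypothesis of ILB's Theorems 3 and 6, whose constant $c$ corresponds to $1-\nu=(1+c)^{-1/2}$ and $1-\nu=(1+c)^{-1}$ respectively. A margin forces $\delta<1/T$, so good runs lie in $\mathcal E(\delta)$. Since $\sqrt{x+p}-\sqrt{x+q}$ decreases in $x$ when $p>q$, it also gives

$$r_i(\delta)-r_i(1/T)\ge\nu r\qquad\text{for all }i\le N.\tag{1}$$

**Inverse Linear Bandits.** The inverse learner sees only $a_1,\dots,a_T$ and a number $\mu\in[\mu^*,\mu^*+\kappa]$, with $\kappa$ known. ILB's unified estimator (its Algorithm 6) sets $w_t=\max(\sqrt d\,\sigma_t,\ d/\sqrt t)$ and returns an optimal $\hat\theta$ for the linear program

$$\min_{\theta,\ C\ge0}\ C\quad\text{subject to}\quad\mu-\kappa-Cw_t\le\langle a_t,\theta\rangle\le\mu\quad\text{for all }t\le T.\tag{2}$$

*Remark on the norm of $\hat\theta$.* Program (2) leaves $\theta$ free in directions orthogonal to the played actions, so some norm bound is needed. ILB's proof assumes $\|\hat\theta\|_2\le\sqrt d$, and we need only $\|\hat\theta\|_2\le d$. Adding the linear constraints $\|\theta\|_\infty\le\sqrt d$ enforces our condition, keeps $\theta^*$ feasible and leaves our proof unchanged.

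## 4 FUNDAMENTAL LIMITS ON REWARD ESTIMATION

The benchmark is ILB's lower bound. For completeness, Appendix B reproduces its two-point proof.

**Theorem 1.** *Fix any demonstrator, standard Gaussian noise and an action $a\ne0$. Let $\theta'=\theta^*+\overline V^{-1}a/\|a\|_{\overline V^{-1}}$. Under at least one of $\theta^*$ and $\theta'$, any estimator misses the mean reward of $a$ by at least $\frac12\|a\|_{\overline V^{-1}}$ with probability at least $1/4$. This holds even if the estimator sees the rewards.*

As in ILB, $\theta'$ is not required to obey the normalization. Access to $\mu$ is also treated as in ILB: an estimator that sees the rewards can compute its own $\mu$, with $\kappa=O(r\sqrt{d\log T/T})$ (Appendix B).

A second limit concerns larger $\kappa$. ILB's Theorem 7 asserts that, with probability at least $1-\delta$,

$$|\langle a,\hat\theta-\theta^*\rangle|\le O(B)\,\|a\|_{\hat V^{-1}}+\sqrt d\,\kappa,\tag{3}$$

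where $B=d\sqrt{\log T\log(L/\delta)}$ for Phased Elimination and $B=d\log T\sqrt{\log(1/\delta)}$ for LinUCB.

**Proposition 2.** *Let $d=1$, $0<\kappa\le1/4$, $\mathcal A=\{\kappa,1\}$, $\mu=0$ and $\theta^*\in\{-1,-3/4\}$. Then $\mu\in[\mu^*,\mu^*+\kappa]$, and the action $a=1$ has $\|a\|_{\hat V^{-1}}\le1/(\kappa\sqrt T)$ in every run. Moreover:*

1. *For $\theta^*=-1$ and any demonstration, program (2) has an optimal solution $\hat\theta=0$, whose error at $a$ is $1$.*
2. *For Phased Elimination with zero noise, both parameters produce the same actions. Hence no estimator can guarantee error below $1/8$ at $a$.*

In this example the right side of (3) tends to zero whenever $B/\sqrt T\ll\kappa\ll1$, for instance when $\kappa=T^{-1/4}$ and $\delta=T^{-2}$. So (3) fails in that range, and changing the estimator cannot repair it.

## 5 WARMUP: TWO RUNS OF PHASED ELIMINATION

We need two properties of each demonstrator. The actions it plays have small gaps, and any good run covers the actions of any other. From now on, primes refer to a second run on the same instance.

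**Theorem 3.** *Phased Elimination satisfies the following.*

1. *On $\mathcal E(\delta)$, $\Delta(a_t)\le14r\sqrt{d/t}$ for all $t$.*
2. *With margin $\nu$, any two good runs satisfy $\sum_ta'_ta_t'^\top\preceq49\nu^{-2}d\,\hat V$.*

An action that the first run discards in phase $j$ has a large gap, so the second run can play it only during its first $O(n_j/\nu^2)$ rounds. Phase $j$ of the first run covers all these plays, up to a factor $O(d/\nu^2)$. The proof is in Appendix C.

## 6 UNIFIED ANALYSIS FOR LINUCB AND PHASED ELIMINATION

### 6.1 TWO RUNS OF LINUCB

**Theorem 4.** *LinUCB satisfies the following.*

1. *On $\mathcal E(\delta)$, $\Delta(a_t)\le2r\sigma_t$ for all $t$.*
2. *With margin $\nu$, any two good runs satisfy $\sum_ta'_ta_t'^\top\preceq48\nu^{-2}d\log T\,\hat V$.*

The first part is the standard comparison of $a_t$ with an optimal action. The second is the same comparison with $a'_t$ in its place (Appendix D.1).

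### 6.2 THE UNIFIED REWARD ESTIMATOR

**Theorem 5 (main result).** *Let the demonstrator be Phased Elimination or LinUCB, and let $\kappa\ge0$.*

1. *With probability at least $1-\delta$, program (2) has an optimal solution, and every optimal $\hat\theta$ with $\|\hat\theta\|_2\le d$ satisfies, for all $a\in\mathbb R^d$,*
$$|\langle a,\hat\theta-\theta^*\rangle|\le\Big(34\,r\sqrt{d\log T}+\kappa\sqrt T\Big)\|a\|_{\hat V^{-1}}.\tag{4}$$
2. *Suppose the margin is $\nu$. Let $K=51\nu^{-2}d$ for Phased Elimination and $K=51\nu^{-2}d\log T$ for LinUCB. With probability at least $1-1/T$, we have $\overline V\preceq K\hat V$, and (4) holds with $\sqrt K\,\|a\|_{\overline V^{-1}}$ in place of $\|a\|_{\hat V^{-1}}$.*

*Remark on the relation to ILB's statements.* We have $r^2=O(d+\log(L/\delta))$ for Phased Elimination and $r^2=O(d\log T+\log(1/\delta))$ for LinUCB. In both cases $r\sqrt{d\log T}=O(B)$. Thus (4) implies (3) whenever $\kappa=O(B/\sqrt T)$, even without the additive term. If $\delta\le1/T$ then $B\ge d\log T$, so this covers every $\kappa=O(d\log T/\sqrt T)$. For larger $\kappa$, Proposition 2 shows that the term $\kappa\sqrt T\|a\|_{\hat V^{-1}}$ cannot be improved in general.

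Part 2 contains ILB's Theorems 3 and 6. The table compares orders of magnitude for a constant margin, as in ILB, and $\kappa=O(B/\sqrt T)$.

| Quantity | ILB | Theorem 5 |
|---|---|---|
| $K$, Phased Elimination | $d^2$ | $d$ |
| $K$, LinUCB | $d^5\log^5T\log(1/\delta)$ | $d\log T$ |
| Error / lower bound, Phased Elimination | $\sqrt{d^4\log T\log(L/\delta)}$ | $\sqrt{d^3\log T\log(L/\delta)}$ |
| Error / lower bound, LinUCB | $\sqrt{d^7\log^7T\log^2(1/\delta)}$ | $\sqrt{d^3\log^3T\log(1/\delta)}$ |

## 7 CONCLUSION

A demonstrator with slack in its confidence radius explores, in each good run, whatever it explores in any other. This follows directly from its selection rule and yields the near-optimality of ILB's estimator. We leave open the best possible factors and the case of Thompson sampling.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

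Anonymous. Inverse linear bandits via linear programs. Manuscript, n.d.

D. Banerjee, A. Ghosh, S. Ray Chowdhury and A. Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. AISTATS, 2023.

A. Ben Yahmed, M. Abeille, D. Janz and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

W. Fan, K. Tan and Y. Wei. Statistical inference under adaptive sampling with LinUCB. arXiv:2512.00222, 2025.

E. Guha, J. James, K. Acharya, V. Muthukumar and A. Pananjady. One shot inverse reinforcement learning for stochastic linear bandits. UAI, 2024.

W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar and A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. AISTATS, 2022.

A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126, 2021.

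K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv:2408.04595, 2024.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canadian Journal of Mathematics, 12, 1960.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Y. Liu, V. Y. F. Tan and Y. Xu. Sampling allocation of LinUCB: Optimal design limits in the small-gap regime. arXiv:2610.06213, 2026.

A. Ng and S. Russell. Algorithms for inverse reinforcement learning. ICML, 2000.

M. Petriconi, N. Menet and C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.

## A PRELIMINARY FACTS AND LEMMAS

**Fact 1** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $(a_s)$ be predictable and $(\eta_s)$ conditionally 1-sub-Gaussian. Fix $W\succ0$ and put $W_t=W+\sum_{s\le t}a_sa_s^\top$. With probability at least $1-\gamma$, for all $t\ge0$,*

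$$\Big\|\sum_{s\le t}\eta_sa_s\Big\|_{W_t^{-1}}^2\le2\log\frac1\gamma+\log\frac{\det W_t}{\det W}.$$

**Fact 2** (ibid., Lemmas 10 and 11). *For any sequence in the unit ball, $\sum_{s\le t}\sigma_s^2\le2\log\det V_t\le2d\log(1+t/d)$. In particular, $\sum_{t\le T}\sigma_t^2\le3d\log T$ for $T\ge3$.*

**Fact 3** (Kiefer & Wolfowitz, 1960; Lattimore & Szepesvári, 2020, Theorem 21.1, applied in the span). *Every nonempty compact $\mathcal B\subset\mathbb R^d$ has a G-optimal design $\pi$ on at most $d(d+1)/2$ points. This probability distribution satisfies $aa^\top\preceq d\sum_b\pi(b)bb^\top$ for all $a\in\mathcal B$.*

**Lemma 1.** *For both demonstrators and all $\gamma\in(0,1)$, $\mathbb P(\mathcal E(\gamma))\ge1-\gamma$.*

*Proof.* A ridge estimate has error $M^{-1}(S-\theta^*)$, where $S=\sum\eta_ta_t$. Hence $\|\tilde\theta-\theta^*\|_M\le\sqrt d+\|S\|_{M^{-1}}$. For LinUCB, apply Fact 1 with $W=I$ and the determinant bound of Fact 2.

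For phase $\ell$, condition on the earlier history, which determines $M_\ell$. Put $x=\log(\ell(\ell+1)/\gamma)$ and apply Fact 1 with $W=M_\ell$. Since $W+G_\ell\preceq2M_\ell$, we get $\|S\|_{M_\ell^{-1}}^2\le4x+2d\log2$ with probability at least $1-e^{-x}$. In that case

$$\|\tilde\theta_\ell-\theta^*\|_{M_\ell}^2\le2d+8x+4d\log2\le r_\ell(\gamma)^2.$$

The failure probabilities $\gamma/(\ell(\ell+1))$ sum to at most $\gamma$. ∎

## B MISSING PROOFS IN SECTION 4

This appendix is not used in the proof of Theorem 5.

### B.1 PROOF OF THEOREM 1

Put $h=\theta'-\theta^*$, so that $\|h\|_{\overline V}=1$ and $\langle a,h\rangle=\|a\|_{\overline V^{-1}}$. By the chain rule, the laws of the full history under $\theta^*$ and $\theta'$ have KL divergence $\frac12\mathbb E_{\theta^*}\sum_t\langle a_t,h\rangle^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. No estimate is at distance less than $\frac12\langle a,h\rangle$ from both mean rewards. The two failure probabilities therefore sum to at least $\frac12$. ∎

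**Availability of $\mu$.** Consider either demonstrator on a normalized instance, and let $\rho=r\sqrt{d\log T/T}$. On $\mathcal E(\delta)$ the average gap is at most $28\rho$, by part 1 of Theorems 3 and 4 and Fact 2. With probability at least $1-\delta$, the average noise has absolute value at most $\sqrt{2\log(2/\delta)/T}\le\rho$. So $\mu=\frac1T\sum_tx_t+29\rho$ lies in $[\mu^*,\mu^*+58\rho]$ with probability at least $1-2\delta$. Here $\rho=O(d\log T/\sqrt T)$ when $\log(1/\delta)=O(d\log T)$.

### B.2 PROOF OF PROPOSITION 2

We have $\mu^*=\kappa\theta^*\in[-\kappa,0]$ and $\hat V\ge T\kappa^2$, which give the opening claims. The pair $(\theta,C)=(0,0)$ is feasible in (2), hence optimal. This proves part 1.

For part 2, while both actions are active, the G-optimal design plays only the action $1$, some $n\ge9$ times per phase. The estimated gap of that action is $(1-\kappa)|\theta^*|\,n/(n+1)\in(1/2,1)$. The first two elimination thresholds are $1$ and $1/2$. So under both parameters the action $1$ is removed after phase 2, and only $\kappa$ is played afterwards. ∎

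## C MISSING PROOF IN SECTION 5

*Proof of Theorem 3.* **Setup.** Phase $\ell$ lasts at most $n_\ell+d(d+1)/2\le2n_\ell$ rounds. Also $4n_\ell\le n_{\ell+1}\le8n_\ell$, because successive squared radii increase by at most $8\log3$. Hence phase $\ell$ is scheduled to end by round $3n_\ell$.

For a completed phase $\ell$ and $a\in\mathcal A_\ell$, Fact 3 gives

$$aa^\top\preceq(d/n_\ell)\,G_\ell.\tag{5}$$

On $\mathcal E(\gamma)$ it follows that

$$|\langle a,\tilde\theta_\ell-\theta^*\rangle|\le r_\ell(\gamma)\sqrt{d/n_\ell}.\tag{6}$$

For $\gamma=\delta$ the right side equals $2^{-\ell}$.

**Gaps.** On $\mathcal E(\delta)$, (6) shows that an optimal action is never removed, and hence that each survivor of phase $\ell$ has gap at most $4\cdot2^{-\ell}$. In the first phase all gaps are at most $2$. Thus, for a round $t$ in phase $\ell$,

$$\Delta(a_t)\le8\cdot2^{-\ell}\le8r\sqrt{d/n_\ell}\le14r\sqrt{d/t}.$$

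**Comparison.** Suppose the unprimed run completes $m$ phases. If $m=0$, the two runs play the same actions and we are done. Otherwise, assign each round $t$ to the largest $j\le m$ with $a'_t\in\mathcal A_j$. We claim that $t\le49n_j/\nu^2$.

If $j=m$, then $t\le T\le3n_{m+1}\le24n_m$. If $j<m$, the unprimed run removed $a'_t$ in phase $j$, so its estimated gap exceeded $2r_j(\delta)\sqrt{d/n_j}$. By (6) with $\gamma=1/T$, by (1), and by part 1 for the primed run,

$$2\nu r\sqrt{d/n_j}<\Delta(a'_t)\le14r\sqrt{d/t}.$$

This proves the claim. So at most $49n_j/\nu^2$ rounds are assigned to $j$, and (5) yields

$$\sum_ta'_ta_t'^\top\preceq\sum_{j\le m}\frac{49n_j}{\nu^2}\cdot\frac d{n_j}\,G_j\preceq\frac{49d}{\nu^2}\,\hat V.\qquad∎$$

## D MISSING PROOFS IN SECTION 6

### D.1 PROOF OF THEOREM 4

On $\mathcal E(\gamma)$ with $\gamma\ge\delta$, the index of any $a\in\mathcal A$ is at least $\langle a,\theta^*\rangle+(r_t(\delta)-r_t(\gamma))\|a\|_{V_{t-1}^{-1}}$. The index of $a_t$ is at most $\langle a_t,\theta^*\rangle+2r\sigma_t$. Since $a_t$ has the largest index,

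$$\Delta(a_t)+\big(r_t(\delta)-r_t(\gamma)\big)\|a\|_{V_{t-1}^{-1}}\le\Delta(a)+2r\sigma_t.\tag{7}$$

**Gaps.** Take $\gamma=\delta$ and an optimal $a$ in (7).

**Comparison.** Take $\gamma=1/T$ and $a=a'_t$ in (7). Using (1), $V_{t-1}\preceq\hat V$, and part 1 for the primed run, we get

$$\nu\|a'_t\|_{\hat V^{-1}}\le2(\sigma'_t+\sigma_t).$$

By Cauchy–Schwarz, $xx^\top\preceq\|x\|_{\hat V^{-1}}^2\hat V$ for every $x$. With Fact 2 for both runs, this gives

$$\sum_ta'_ta_t'^\top\preceq\frac8{\nu^2}\sum_t\big(\sigma_t'^2+\sigma_t^2\big)\,\hat V\preceq\frac{48\,d\log T}{\nu^2}\,\hat V.\qquad∎$$

### D.2 PROOF OF THEOREM 5

**Feasibility.** Work on $\mathcal E(\delta)$ and put $C_0=14r/\sqrt d$. By part 1 of Theorem 3 or 4, $\Delta(a_t)\le C_0w_t$ for all $t$. So $(\theta^*,C_0)$ is feasible in (2), and the linear program attains a minimum $C\le C_0$.

**Estimation Error.** Let $u=\hat\theta-\theta^*$. Both $\langle a_t,\hat\theta\rangle$ and $\langle a_t,\theta^*\rangle$ lie in $[\mu-\kappa-C_0w_t,\ \mu]$, so $|\langle a_t,u\rangle|\le C_0w_t+\kappa$. By Fact 2,

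$$\sum_tw_t^2\le3d^2\log T+d^2(1+\log T)\le5d^2\log T.$$

The triangle inequality now gives

$$\|u\|_{\hat V}\le\|u\|_2+\Big(\sum_t\langle a_t,u\rangle^2\Big)^{1/2}\le2d+14\sqrt5\,r\sqrt{d\log T}+\kappa\sqrt T.$$

Since $d\le r\sqrt{d\log T}$ and $2+14\sqrt5<34$, Cauchy–Schwarz yields (4). Lemma 1 gives the probability in part 1.

**Averaging.** Fix a good run, and draw the primed run at random. If it is good, part 2 of Theorem 3 or 4 gives $\sum_ta'_ta_t'^\top\preceq(K-2)\hat V$. Otherwise, which happens with probability at most $1/T$, the sum is at most $TI$. Therefore

$$\overline V=I+\mathbb E\sum_ta'_ta_t'^\top\preceq I+(K-2)\hat V+I\preceq K\hat V.$$

**Conclusion.** Inverting gives $\|a\|_{\hat V^{-1}}\le\sqrt K\,\|a\|_{\overline V^{-1}}$ in every good run. Good runs have probability at least $1-1/T$ and lie in $\mathcal E(\delta)$, where (4) holds. This proves part 2. ∎
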